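# A short proof of the evaluation complexity bound for high-order trust-region minimization, and of its sharpness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Cartis, Gould and Toint that their trust-region algorithm finds an $\epsilon$-approximate $q$-th order critical point in $O(\epsilon^{-(q+1)})$ evaluations, when the objective is bounded below on a closed convex feasible set and has Lipschitz continuous derivatives of orders $1$ to $q$. The bound is read off from the smallest radius of the run, and the model error is estimated at a single iteration. Sharpness of the exponent for this algorithm, with distinct ratio thresholds and a suitable admissible choice of radii, follows from an explicit series instead of Hermite interpolation. Four details of the statement in their 2016 preprint, including the power of the Lipschitz constant, are shown to need correction. The corrected statement, which has the same order in $\epsilon$, is the one proved.

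## 1 Introduction

Evaluation complexity measures how many values of a function and its derivatives an algorithm may need before it reaches an approximate critical point. For trust-region methods on smooth nonconvex problems, bounds of order $\epsilon^{-2}$ and $\epsilon^{-3}$ for first- and second-order points were obtained in [11] and [3]. Cartis, Gould and Toint [4] extended them to every order $q$ and to convex constraints. Their main result, Theorem 4.4, bounds the number of evaluations by $O(\epsilon^{-(q+1)})$ for objectives that are bounded below and have $q$ Lipschitz continuous derivatives. Their Section 5 shows that this exponent cannot be lowered for their algorithm.

The proof of the bound in [4] passes through three lemmas, on counting iterations, on keeping the radius above a threshold, and on sufficient decrease. The same pattern is used in later work, such as [6] and [14]. Curtis, Lubberts and Robinson [10] give concise analyses for orders one and two, but for a different radius update. The proof of sharpness in [4] is considerably longer. It prescribes derivatives at the iterates, interpolates them by polynomials of degree $2q+1$, shows that the interpolation matrix is invertible, and estimates the coefficients. More recent examples of slow convergence [12, 15] obtain these steps from a general interpolation theorem in [7].

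Our purpose is to prove both results directly, with no lemma other than Taylor's theorem. For the bound, we start from the smallest radius of the run, so that only the iteration which produced it requires any analysis. The inequalities involved are classical [2, 4, 9, 11], and the extremal choice is a relative of the usual argument about the first radius to fall below a threshold [9, Section 6.4]. Our contribution to this half is the shorter arrangement. For sharpness, we use a different construction: a sum of rescaled copies of one smooth step, on which every Taylor model met by the algorithm is linear. The slowly decreasing radii follow [3, 4]. Translating or rescaling a fixed smooth piece is a familiar device in other lower bounds [1, 8, 13].

Theorem 4.4 of [4] is not correct exactly as printed in the preprint. We prove it with four amendments, each justified by a counterexample. All our references to [4] concern that preprint. We have not compared it with the journal version, where these points may already have been corrected.

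Section 2 fixes the notation. Section 3 states the algorithm and proves the bound, Section 4 proves its sharpness, and Section 5 compares the arguments with the original ones. The counterexamples are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and approximate critical points

We minimize $f:\mathbb{R}^n\to\mathbb{R}$ over a closed set $\mathcal F$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norm it induces on tensors, so that $|A[d]^j|\le\|A\|\,\|d\|^j$ when a tensor $A$ of order $j$ is applied to $j$ copies of $d$. For $x\in\mathcal F$, the Taylor model of degree $j$ and its largest feasible decrease within distance $\Delta$ are

$$
T_{f,j}(x,d)\stackrel{\rm def}{=}f(x)+\sum_{i=1}^j\frac1{i!}\nabla^i f(x)[d]^i,
\qquad
\phi_{f,j}^{\Delta}(x)\stackrel{\rm def}{=}f(x)-\min_{x+d\in\mathcal F,\ \|d\|\le\Delta}T_{f,j}(x,d).
\tag{2.1}
$$

As in [4], $x$ is an $\epsilon$-approximate $q$-th order critical point, with radius $\Delta\in(0,1]$, if

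$$
\phi_{f,j}^{\Delta}(x)\le\epsilon\Delta^j\qquad(j=1,\dots,q).
\tag{2.2}
$$

### 2.2 The error of a Taylor model

Let $f$ be $j$ times continuously differentiable near the segment $[x,x+d]$, and let $\nabla^jf$ have Lipschitz constant $L$ on that segment. Taylor's theorem with the Lagrange remainder gives, for some $\xi\in(0,1)$,

$$
|f(x+d)-T_{f,j}(x,d)|
=\frac1{j!}\left|\big(\nabla^jf(x+\xi d)-\nabla^jf(x)\big)[d]^j\right|
\le\frac{L}{j!}\|d\|^{j+1}.
\tag{2.3}
$$

## 3 The trust-region algorithm

The following method is Algorithm 4.1 of [4].

> **Algorithm 3.1 (TR$q$)**
>
> **Step 0: Data.** Choose an order $q\ge1$, a point $x_0$ and constants
> $$0<\epsilon\le\Delta_1\le\Delta_{\max}\le1,\qquad 0<\gamma_1\le\gamma_2<1\le\gamma_3,\qquad 0<\eta_1\le\eta_2<1.$$
> Let $x_1$ be the projection of $x_0$ onto $\mathcal F$, and let $k=1$.
>
> **Step 1: Test and step.** If (2.2) holds for $(x_k,\Delta_k)$, stop and return $(x_\epsilon,\Delta_\epsilon)=(x_k,\Delta_k)$. Otherwise let $j$ be the smallest order for which it fails, and let $s_k$ attain the minimum defining $\phi_{f,j}^{\Delta_k}(x_k)$.
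>
> **Step 2: Acceptance.** Let
> $$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{\phi_{f,j}^{\Delta_k}(x_k)}.$$
> The iteration is *successful* if $\rho_k\ge\eta_1$, in which case $x_{k+1}=x_k+s_k$. If it is not, $x_{k+1}=x_k$.
>
> **Step 3: New radius.** Choose any
> $$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\Delta_k,\min(\Delta_{\max},\gamma_3\Delta_k)]&\text{if }\rho_k\ge\eta_2,\end{cases}$$
> and repeat from Step 1 with $k+1$ in place of $k$.

Neither $f$ nor any one of its derivatives is evaluated more often than there are iterations, counting the iteration that stops.

### 3.1 Evaluation complexity

We use the assumptions of [4]. Let

$$
\mathcal L_f\stackrel{\rm def}{=}\{x+z\mid x\in\mathcal F,\ f(x)\le f(x_1),\ \|z\|\le\Delta_{\max}\}.
$$

**AS.1** $\mathcal F$ is a non-empty closed convex set.

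**AS.2** $f$ is of class $C^q$ on a neighbourhood of $\mathcal L_f$.

**AS.3** $\nabla^1f,\dots,\nabla^qf$ have a common Lipschitz constant $L_f\ge1$ on $\mathcal L_f$.

The iterates are feasible and the values $f(x_k)$ do not increase. Every trust region therefore lies in $\mathcal L_f$, and (2.3) applies in it with $L=L_f$.

**Theorem 3.1** *Suppose that AS.1–AS.3 hold and that $f\ge f_{\rm low}$ on $\mathcal F$. Define*

$$
\kappa_\Delta\stackrel{\rm def}{=}\frac{\gamma_1(1-\eta_2)}{L_f}<1,
\qquad
B\stackrel{\rm def}{=}\frac{f(x_1)-f_{\rm low}}{\eta_1\kappa_\Delta^q\,\epsilon^{q+1}}.
$$

*Then Algorithm 3.1 stops after at most $B$ successful iterations and at most*

$$
\left(1+\frac{\log\gamma_3}{|\log\gamma_2|}\right)B+\frac1{|\log\gamma_2|}\log\left(\frac{\Delta_1}{\kappa_\Delta\epsilon}\right)+1
\tag{3.1}
$$

*iterations in all. Its output satisfies (2.2), with $\kappa_\Delta\epsilon\le\Delta_\epsilon\le\Delta_{\max}$. Furthermore,*

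$$
f(x_\epsilon+d)\ge f(x_\epsilon)-2\epsilon\Delta_\epsilon^q
\quad\text{if}\quad x_\epsilon+d\in\mathcal F\ \text{ and }\ 
\|d\|\le\min\left[\Delta_\epsilon,\left(\frac{q!\,\epsilon\Delta_\epsilon^q}{L_f}\right)^{\frac1{q+1}}\right].
\tag{3.2}
$$

**Proof.** Suppose that the first $N\ge0$ iterations do not stop, and that $S$ of them are successful. Let $\Delta_m$ be the smallest of $\Delta_1,\dots,\Delta_{N+1}$, taking the earliest in case of a tie. A successful iteration lowers $f$ by at least $\eta_1\epsilon\Delta_k^j\ge\eta_1\epsilon\Delta_m^q$ and multiplies the radius by at most $\gamma_3$. Any other iteration leaves $f$ unchanged and multiplies the radius by at most $\gamma_2$. Hence

$$
S\,\eta_1\epsilon\Delta_m^q\le f(x_1)-f_{\rm low}
\qquad\text{and}\qquad
\Delta_m\le\gamma_3^S\gamma_2^{N-S}\Delta_1.
\tag{3.3}
$$

If $m=1$, then $\Delta_m\ge\epsilon$. Otherwise iteration $k=m-1$ strictly reduced the radius, so $\rho_k<\eta_2$ and $\gamma_1\Delta_k\le\Delta_m$. By (2.3),

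$$
1-\eta_2<1-\rho_k
=\frac{f(x_k+s_k)-T_{f,j}(x_k,s_k)}{\phi_{f,j}^{\Delta_k}(x_k)}
\le\frac{L_f\Delta_k^{j+1}}{\epsilon\Delta_k^j}
\le\frac{L_f\Delta_m}{\gamma_1\epsilon}.
\tag{3.4}
$$

In both cases $\Delta_m\ge\kappa_\Delta\epsilon$. The first inequality in (3.3) now gives $S\le B$, and the logarithm of the second shows that $N+1$ is at most (3.1). So the algorithm stops as claimed, with $\Delta_\epsilon\ge\kappa_\Delta\epsilon$. Finally, for $d$ as in (3.2), inequalities (2.3) and (2.2) give

$$
f(x_\epsilon+d)\ge T_{f,q}(x_\epsilon,d)-\epsilon\Delta_\epsilon^q\ge f(x_\epsilon)-2\epsilon\Delta_\epsilon^q.\qquad\square
$$

### 3.2 Relation to the original statement

Theorem 3.1 differs from the printed Theorem 4.4 of [4] in four places. The Appendix shows that the printed form fails in each.

**(a)** The constant contains $\kappa_\Delta^q$, where [4] has $\kappa_\Delta$. No smaller power is valid.

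**(b)** The initial gap is measured at the feasible point $x_1$ instead of $x_0$. Nothing changes if $x_0\in\mathcal F$.

**(c)** The restriction $\|d\|\le\Delta_\epsilon$ in (3.2) is explicit. It is used, but not stated, in [4].

**(d)** The total in [4] has the product form $\lceil\kappa_uB\rceil+1$, where

$$
\kappa_u=1+\frac{\log\gamma_3}{|\log\gamma_2|}+\frac1{|\log\gamma_2|}\log\left(\frac{\Delta_1}{\kappa_\Delta\epsilon}\right).
$$

The bound (3.1) implies this whenever $B\ge1$, and thus whenever some iteration is successful. Without a successful iteration the product form can fail. The additive form, which also appears in [6, Lemma 3.1], gives $O(\epsilon^{-(q+1)})$ without the factor $|\log\epsilon|$ contained in $\kappa_u$.

## 4 Sharpness

We now recover the conclusion of [4, Section 5]. As there, a single function serves for all $\epsilon$, the thresholds $\eta_1$ and $\eta_2$ are distinct, and we use the freedom left in Step 3. The upper bound imposed on $\gamma_2$ in [4] is not needed.

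**Theorem 4.1** *Let $q\ge1$, $\delta>0$, $\eta_1<\eta_2$, $\Delta_1=1$ and $x_0=0$, and let $\mathcal F$ be $\mathbb R$ or $[0,\infty)$. There is a function $f\ge0$ satisfying AS.2 and AS.3 such that, for every $\epsilon\in(0,1]$, Algorithm 3.1 with a suitable choice of radii in Step 3 takes at least*

$$
\epsilon^{-\frac{q+1}{1+(q+1)\delta}}
\tag{4.1}
$$

*iterations, each at a different point.*

**Proof.** Let $\alpha=\min[1,\frac1{q+1}+\delta]$, and set

$$
h_k=\big[1+(1-\gamma_2)(k-1)\big]^{-\alpha},\qquad y_k=\sum_{i=1}^{k-1}h_i\qquad(k\ge1).
$$

Then $h_1=1$ and $1\ge h_{k+1}/h_k\ge1/(2-\gamma_2)\ge\gamma_2$. Since $\frac1{q+1}<\alpha\le1$, we also have $\sum_kh_k^{q+1}<\infty$ and $y_k\to\infty$. Fix any $C^\infty$ function $g\ge0$ such that

$$
g(t)=\eta_1\ \text{ for }t\le-\tfrac12,\qquad g(t)=\eta_1-t\ \text{ for }t\text{ near }0,\qquad g(t)=0\ \text{ for }t\ge\tfrac12,
$$

and define

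$$
f(x)\stackrel{\rm def}{=}\sum_{k\ge1}h_k^{q+1}\,g\!\left(\frac{x-y_k}{h_k}\right).
\tag{4.2}
$$

The series converges because $g$ is bounded. Its $k$-th term varies only on the interval $|x-y_k|<h_k/2$. These intervals are disjoint, and a bounded set meets finitely many of them. Thus $f$ is $C^\infty$ and, since $h_k\le1$, we have $|f^{(i)}|\le\max|g^{(i)}|$ for $1\le i\le q+1$. This gives AS.2 and AS.3.

For $d$ near zero, (4.2) reads

$$
f(y_k+d)=\eta_1\sum_{i\ge k}h_i^{q+1}-h_k^q\,d,
\tag{4.3}
$$

so the right-hand side is the Taylor model at $y_k$ of every degree $j\ge1$. Suppose that $(x_k,\Delta_k)=(y_k,h_k)$, as is true for $k=1$. Then $\phi_{f,j}^{\Delta_k}(x_k)=h_k^{q+1}$ for all $j$, and the algorithm stops exactly when $h_k\le\epsilon$. If it does not stop, then $s_k=h_k$, and (4.3) gives $\rho_k=\eta_1$. Hence $x_{k+1}=y_{k+1}$, and Step 3 allows $\Delta_{k+1}=h_{k+1}$.

The run therefore ends at an index $k$ with $\epsilon\ge h_k\ge k^{-\alpha}$. So $k\ge\epsilon^{-1/\alpha}$, which is at least (4.1). $\square$

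If the problem and the radius parameters may depend on $\epsilon$, a linear function attains the exact order. Take

$$
K=\lceil\epsilon^{-(q+1)}\rceil,\qquad f(x)=-2\epsilon^qx,\qquad\mathcal F=[0,K\epsilon],\qquad x_0=0,\qquad\Delta_1=\Delta_{\max}=\epsilon.
$$

Here $L_f=1$ is admissible and $f(x_1)-\min_{\mathcal F}f\le4$. Until the right endpoint is reached, $\phi_{f,q}^{\epsilon}(x_k)=2\epsilon^{q+1}$, $s_k=\epsilon$ and $\rho_k=1$, so the radius stays equal to $\epsilon$. The algorithm is forced to make $K$ successful iterations.

## 5 Discussion

The proof of Theorem 3.1 takes the place of Lemmas 4.1–4.3, Theorem 3.6 and the proof of Theorem 4.4 in [4]. The two inequalities (3.3) hold for any run, without Lipschitz continuity, and (3.4) concerns one iteration. No threshold has to be chosen in advance and maintained by induction. Convexity of $\mathcal F$ serves only to make $x_1$ unique, so the theorem holds for any closed feasible set and any $x_1$ in it. Nonconvex feasible sets are treated for regularization methods in [5].

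The larger saving is in the proof of sharpness. Formula (4.2) replaces the interpolation conditions, the linear system and its factorization, the invertibility proof and the coefficient estimates of [4]. The Lipschitz bounds follow from scaling alone. The example also shows that the slow rate does not require a non-zero derivative of order above one at any iterate. Like the original example, it concerns Algorithm 3.1 only and gives no lower bound for other methods.

## Appendix: Why the four amendments are needed

These examples justify Section 3.2. They play no part in the proofs of Theorems 3.1 and 4.1.

**(a) The power of $\kappa_\Delta$.** Let $G\ge0$ be a compactly supported $C^\infty$ function equal to $3^q-t^q$ on a neighbourhood of $[0,2]$. Take $\mathcal F=[0,\infty)$, $x_0=0$, $\epsilon=\Delta_1=\gamma_3=1$ and $\gamma_1=\gamma_2=\gamma<\eta_1/3$. For $h=\gamma^\ell$ with $\ell$ a positive integer, let

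$$
f(x)=2h^qG(x/h),\qquad f_{\rm low}=0.
$$

At the origin, $\phi_{f,j}^\Delta=0$ for $j<q$ and $\phi_{f,q}^\Delta=2\Delta^q$, so the algorithm does not stop there. While $\Delta_k\ge h/\gamma$, we have $\rho_k\le(3h/\Delta_k)^q<\eta_1$. The radius therefore falls to $h$. The step to $x=h$ then has ratio $1$, and the radius remains $h$.

At this new point,

$$
T_{f,j}(h,d)=f(h)-2\sum_{i=1}^j\binom qi h^{q-i}d^i,
$$

which is minimized over $|d|\le h$ only at $d=h$. The actual decrease for this step is $2(2^q-1)h^q=\phi_{f,q}^h(h)$. It exceeds $h^q$ and is at least $\phi_{f,j}^h(h)$ for every $j\le q$. Hence a second successful iteration occurs.

However, $f(x_0)-f_{\rm low}=2(3h)^q$, and AS.3 holds with $L_f=C/h$ for a constant $C$ independent of $h$. If $\kappa_\Delta^q$ is replaced by $\kappa_\Delta^r$ with $r<q$, then $B=O(h^{q-r})$, and so $\lceil B\rceil=1$ for large $\ell$. In particular, the printed bound, which has $r=1$, fails for every $q\ge2$.

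**(b) The initial gap.** Take $f(x)=-x$, $\mathcal F=[0,3]$, $f_{\rm low}=-3$ and $x_0=4$. Then $f(x_0)-f_{\rm low}=-1$, and the printed bound on the number of successful iterations is negative.

**(c) The range of $d$.** Keep the same $f$ and $\mathcal F$, and take $x_0=0$, $q=5$ and $\epsilon=\Delta_1=L_f=1$. The algorithm stops at once. The displacement $d=2.2$ is feasible and satisfies $d<(5!)^{1/6}$, but $f(d)<f(0)-2$.

**(d) The product form.** Take $f(x)=x^2(1-2x)^2$, $\mathcal F=[0,1]$, $x_0=0$, $f_{\rm low}=0$, $q=3$, $\epsilon=\Delta_1=1$ and $\gamma_1=\gamma_2=\frac12$. Then $B=0$, so the product form allows one iteration, and no step can be successful. But $\phi_{f,3}^\Delta(0)\ge4\Delta^3-\Delta^2>\Delta^3$ for $\Delta>\frac13$, so neither of the first two iterations stops.
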